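# Existence of ReLU Neural Barrier Certificates for Linear Systems with Compact Initial Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU neural barrier certificate proves that a continuous-time system is safe, and a given network can now be verified or falsified exactly. Falsifying one network, however, does not tell us whether another would succeed. This paper gives a necessary and sufficient condition for the existence of a certificate of any width and depth. It covers every affine system, with no assumption on eigenvalues or Jordan blocks, when the initial set is compact and the certificate must be positive on it. For rational coefficients and semialgebraic initial and unsafe sets, we deduce that the existence problem is Turing equivalent to bounded-time reachability. It is therefore decidable if Schanuel's conjecture holds. The main step, which is unconditional, shows that the obstruction arising from unbounded time is a computable semialgebraic set. For cubic systems, we prove that existence is undecidable even when the system is known to be safe.

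## 1 Introduction

A continuous-time system is safe if no trajectory from its initial set reaches its unsafe set. A barrier certificate proves this by exhibiting a positively invariant set that separates the two. Certificates represented by ReLU networks are commonly found by alternating training and verification (Abate et al. 2021).

The verification step is now well understood. Zhang et al. (2023) gave exact conditions for ReLU networks. Ren et al. (2025) showed that, for autonomous systems, one inequality on each linear piece of the boundary is necessary and sufficient. This allowed them to falsify candidates as well as verify them. But after a candidate is falsified, the user must still choose between training a larger network and giving up. To settle that choice, one has to falsify all networks at once.

Universal approximation does not settle it. Section 5 gives a three-dimensional linear system whose initial and unsafe sets are balls, which has a quadratic barrier certificate, and which has no ReLU certificate. Nor can one begin by deciding safety. For linear systems, safety contains the continuous Skolem problem, which is tied to open questions in Diophantine approximation (Chonev, Ouaknine, and Worrell 2016).

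In program analysis, the existence of a separating invariant in a given class is called the Monniaux problem. Fijalkow et al. (2019) decided it for closed semilinear invariants of a discrete-time linear map, with one initial point and one unsafe point, and proved it undecidable for two maps. Monniaux (2026) proved undecidability for convex polyhedral invariants of programs with linear guards.

In continuous time, Almagor et al. (2020) decided the existence of o-minimal invariants for one initial point, assuming Schanuel's conjecture. D'Costa et al. (2022) treated robust reachability and, for diagonalizable systems, pseudo-reachability. We borrow from these two papers the separation of a bounded initial period from the tail. Their descriptions of the tail use curved sets, and do not determine when a piecewise linear invariant exists. That oscillating modes obstruct polyhedral invariants is familiar from O'Cinneide (1990) and Fijalkow et al. (2019).

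In this paper we treat nonconvex piecewise linear invariants, full-dimensional initial sets and arbitrary matrices together. We replace points by *flags*, which record a point together with successively smaller displacements from it. We then determine, by recursion on the dimension, which limiting flags an invariant set must contain once it contains a given one. The main contributions are the following.

- We characterize the existence of a ReLU certificate for every affine system and compact initial set, with the certificate positive on that set. When the unsafe set is semialgebraic, so is the obstruction arising from unbounded time (Theorems 1 and 2).
- For rational semialgebraic data, we reduce existence to one bounded-time reachability query, and give a reduction in the other direction. Existence is decidable under Schanuel's conjecture, and unconditionally for nilpotent matrices (Theorem 3).
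- We show that the same problem is undecidable for polynomial systems of degree three (Theorem 4).

## 2 Preliminaries

### 2.1 Notation

The interior, closure and complement of a set $S$ are $\operatorname{Int}S$, $\overline S$ and $S^c$. A set is *semilinear* (*semialgebraic*) if it is defined by a finite Boolean combination of affine (polynomial) inequalities. A closed semilinear set is a finite union of polyhedra. Inputs to algorithms have rational coefficients.

"First-order" refers to the ordered field of reals. We use Tarski's theorem that this theory has effective quantifier elimination (Tarski 1951).

### 2.2 ReLU Neural Network

Networks may have any depth, any width and real weights. The functions $\mathbb R^n\to\mathbb R$ that they compute are exactly the continuous piecewise linear functions with finitely many pieces (Arora et al. 2018).

### 2.3 Positive Invariance and Barrier Certificate

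Consider
$$\dot x=f(x),\qquad x\in\mathbb R^n,\tag{1}$$
with $f$ locally Lipschitz and flow $\phi_t$. A set is *positively invariant* if forward trajectories that start in it stay in it as long as they exist. Throughout, the initial set $S_I$ is nonempty and compact. The unsafe set $S_U$ may be unbounded and need not be open or closed.

**Definition 1 (Certificate).** A *ReLU barrier certificate* is a ReLU network $h$ such that $h>0$ on $S_I$, $h<0$ on $S_U$, and $\{h\ge0\}$ is positively invariant.

**Remark 1.** Ren et al. (2025) take $S_I$ open, and under their regularity assumption their initial condition also reads $h>0$ on $S_I$. By taking $S_I$ compact, we exclude certificates whose zero set touches the boundary of the initial set.

**Definition 2 (Trap).** A *trap* is a closed, semilinear, positively invariant set disjoint from $S_U$. The *obstruction set* $\mathcal B$ consists of the points whose forward trajectory never meets the interior of any trap.

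**Proposition 1.** System (1) has a ReLU barrier certificate if and only if $S_I\cap\mathcal B=\emptyset$ and no trajectory from $S_I$ meets $\overline{S_U}$.

The difficulty lies in $\mathcal B$, whose definition ranges over unbounded times and over sets with arbitrarily many faces. All proofs are in the appendix.

## 3 Flags and Existence Conditions

We now study affine systems
$$\dot x=A_0x+b.\tag{2}$$
In the coordinates $y=(x,1)$, system (2) becomes $\dot y=Ay$ with $A=\begin{pmatrix}A_0&b\\0&0\end{pmatrix}$. To allow induction, we work with an arbitrary linear map $A$ on a real vector space $V$ of dimension $N$.

A *cone* is a set defined by a finite Boolean combination of homogeneous linear inequalities. It need not be convex. A cone $K$ is *invariant* if $e^{tA}K\subset K$ for all $t\ge0$.

**Definition 3 (Flag).** A *flag* is an ordered basis $p=(u_1,\dots,u_N)$, taken up to scaling vectors by positive numbers and adding multiples of earlier vectors to later ones. Any positive multiple of $u_1$ is a *base* of $p$. A cone $K$ *contains* $p$ if
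$$u_1+\varepsilon u_2+\dots+\varepsilon^{N-1}u_N\in K\quad\text{for all small }\varepsilon>0.$$

Every spanning sequence defines a flag, by deleting each vector that lies in the span of its predecessors. Thus flags have images in quotient spaces. Also, $(u,p)$ denotes the flag obtained by placing the vector $u$ in front of $p$.

**Definition 4 (Forcing).** The flag $p$ *forces* $q$, written $p\preceq q$, if every invariant cone that contains $p$ contains $q$. For an invariant subspace $S$, we write "$p\preceq q$ mod $S$" or "$p\equiv q$ mod $S$" for forcing or equality of the images in $V/S$.

Long-term behavior is described by flags adapted to $A$.

**Definition 5 (Stationary flag).** A flag is *stationary* if it refines a chain of invariant subspaces $0=F_0\subset F_1\subset\dots\subset F_m=V$ in which each *factor* $F_i/F_{i-1}$ is a line or a plane with non-real eigenvalues. The *rate* of a factor is the real part of its eigenvalues. We write $\rho(p)$ for the rate of the first factor of $p$.

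Stationary flags that differ only in the ordered bases chosen for their plane factors force each other (Lemmas 2 and 3). We identify them.

For an eigenvalue $\mu$ with $\operatorname{Im}\mu\ge0$, let $P_\mu$ be the spectral projection onto the real generalized eigenspace of $\{\mu,\bar\mu\}$. Let $A_{\rm nil}$ be the nilpotent part of $A$.

**Definition 6 (Limit flags).** For a flag $z=(u_1,\dots,u_N)$, list the vectors $A_{\rm nil}^jP_\mu u_i$ with $0\le j<N$. Order them by increasing $i$, then decreasing $\operatorname{Re}\mu$, then decreasing $j$, then increasing $\operatorname{Im}\mu$. For non-real $\mu$, insert $Ay$ after each such vector $y$. The list defines a stationary flag $\omega(z)$. The same construction for $-A$ defines $\alpha(z)$.

The next two propositions reduce forcing to lower dimension. The first handles an oscillating first factor.

**Proposition 2 (Plane rule).** Let $p,q$ be stationary, and let the first factor of $p$ be a plane $S$. Let $F$ be the largest subspace in the chain of $q$ that does not contain $S$.

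1. $p\preceq q$ if and only if $p\preceq q$ mod $S$ and all factors of $q$ within $F$ have rate at least $\rho(p)$.
2. $q\preceq p$ if and only if $q\preceq p$ mod $S$ and all these factors have rate at most $\rho(p)$.

The second handles a real eigenvalue $\lambda$. Put $E=\ker(A-\lambda)$. Let $v$ be the first vector of a stationary flag $z$ that lies outside $E$, if there is one. If $(A-\lambda)v\in E$, we call any positive multiple of $(A-\lambda)v$ a *drift* of $z$. It is a direction in which a Jordan block slowly pushes the base. Drifts depend only on $z$ mod $E$.

**Definition 7 (Drift chain).** Let $p,q$ be stationary flags with bases in $E$. A *drift chain* from $p$ to $q$ consists of stationary flags $z_0,\dots,z_k$ and nonzero vectors $\beta_0,\dots,\beta_k\in E$, with $0\le k\le N$, such that:

1. each $\beta_i$ is a drift of $z_i$, except that for $i=0$ we may instead take $z_0=p$ and $\beta_0$ a base of $p$;
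2. $p\preceq z_0\preceq\dots\preceq z_k\preceq q$ mod $\mathbb R\beta_0$;
3. $\beta_0+\dots+\beta_k$ is zero or a base of $q$.

**Proposition 3 (Drift rule).** Let $p,q$ be stationary flags with bases in $E$. If there is a drift chain from $p$ to $q$, then $p\preceq q$. Conversely, suppose that $p\preceq q$ and that no stationary $w$ with $p\preceq w\preceq q$ has a plane as its first factor. Then there is a drift chain from $p$ to $q$.

These rules, together with the relation $\alpha(z)\preceq\omega(z)$, generate forcing among stationary flags in a bounded number of steps.

**Theorem 1.** For each $N$ one can compute a first-order formula, in the entries of $A$, $p$ and $q$, that holds exactly when $p$ and $q$ are stationary and $p\preceq q$.

Return to system (2). Call a flag *unsafe* if every closed cone containing it meets $S_U\times\{1\}$.

**Theorem 2.** For system (2) and any set $S_U$, a point $x$ belongs to $\mathcal B$ if and only if there are a flag $z$ with base $(x,1)$ and an unsafe flag $q$ such that
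$$\omega(z)\preceq\alpha(q).\tag{3}$$
If $S_U$ is semialgebraic, so is $\mathcal B$. For rational data, a description of $\mathcal B$ is computable.

With Proposition 1, this is the existence condition: a certificate exists exactly when (3) has no solution with $x\in S_I$ and no trajectory from $S_I$ meets $\overline{S_U}$.

**Remark 2.** The rules compare the real parts of eigenvalues, but use no integer relations among frequencies. In contrast, the orbit cones of Almagor et al. (2020) are built from those relations.

## 4 Decision Algorithm

The input is a rational system (2), a compact semialgebraic $S_I$ and a semialgebraic $S_U$. The algorithm has three steps. We make no claim about its running time.

### 4.1 Testing the Obstruction Set

Compute $\mathcal B$ by Theorem 2 and test whether it meets $S_I$. If it does, report that no ReLU network is a certificate.

### 4.2 Computing a Time Horizon

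Otherwise, enumerate positive integers $T,k$ and Boolean combinations of affine inequalities with unknown coefficients. For each choice, compute a rational matrix $G$ within $2^{-k}$ of $e^{TA}$. Decide whether some values of the coefficients define a set $C$ such that:

1. $C$ is a trap;
2. for all $x\in S_I$ and all matrices $G'$ within $2^{-k}$ of $G$, the first $n$ coordinates of $G'(x,1)$ form a point of $\operatorname{Int}C$.

Stop at the first success and return $T$.

### 4.3 Decision and Synthesis

The *bounded-time reachability problem* takes a rational system (2), a compact semialgebraic initial set, a closed semialgebraic target and a rational $T$. It asks whether some trajectory from the initial set meets the target during $[0,T]$.

Pose this question for $S_I$, $\overline{S_U}$ and the horizon just found. If the answer is yes, there is no certificate. Otherwise, enumerate architectures and solve the conditions of Definition 1 for the weights by quantifier elimination.

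**Theorem 3.** Consider rational affine systems with compact semialgebraic $S_I$ and semialgebraic $S_U$.

1. The first two steps always terminate. They either correctly exclude all certificates, or return $T$ such that a certificate exists if and only if no trajectory from $S_I$ meets $\overline{S_U}$ during $[0,T]$.
2. Existence of a ReLU barrier certificate is Turing equivalent to bounded-time reachability.
3. Existence is decidable if Schanuel's conjecture holds. For nilpotent $A_0$ it is decidable unconditionally.
4. When a certificate exists, one with real algebraic weights can be computed.

**Remark 3.** By the second assertion, removing Schanuel's conjecture would decide the bounded continuous Skolem problem for rational data. To our knowledge, that problem is known to be decidable only conditionally (Chonev, Ouaknine, and Worrell 2016).

### 4.4 Polynomial Systems

Checking one network remains decidable for polynomial systems (Ren et al. 2025). Checking whether any network works does not.

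**Theorem 4.** Existence of a ReLU barrier certificate is undecidable for rational polynomial systems of degree at most three, with the dimension part of the input. This holds even when $S_I$ is a point, $S_U$ is a closed half-space, and the system is promised to be safe.

## 5 Examples

Below, $e_0$ is the unit vector of the added constant coordinate, and all balls are closed Euclidean balls of radius $1/10$.

**Constant acceleration.** Let $\dot x_1=x_2$, $\dot x_2=x_3$, $\dot x_3=0$. Let $S_I$ be the ball around $0$ and $S_U$ the ball around $(0,1,0)$. The conserved quantity $J=x_2^2-2x_1x_3$ is at most $0.01$ on $S_I$ and at least $0.8$ on $S_U$. Hence $\frac12-J$ is a quadratic barrier certificate.

There is no ReLU certificate. The flag $z=(e_0,-e_1,-e_2,e_3)$ is stationary and has drift $-e_1$. The flag $q=(e_0+e_2,e_1,e_2,e_3)$ is unsafe, and $\alpha(q)=(-e_1,e_0+e_2,e_2,e_3)$. The drift rule with $\beta_0=-e_1$ reduces (3) to
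$$(e_0,-e_2,e_3)\preceq(e_0+e_2,e_2,e_3)\quad\text{mod }\mathbb Re_1 .$$
A second application, with base $\beta_0=e_0$ and drift $\beta_1=e_2$, reduces this to $(-e_2,e_3)\preceq(e_2,e_3)$ modulo $e_0,e_1$. That is the relation $\alpha(w)\preceq\omega(w)$ for $w=(e_3,e_2)$. Thus $0\in\mathcal B$.

**Competing modes.** Let $\dot x_1=x_1$, $\dot x_2=ax_2-x_3$, $\dot x_3=x_2+ax_3$. Let $S_I$ be the ball around $(2,1,0)$ and $S_U=\{x_2\ge x_1\}$. The system is safe for $a\le1$.

For $a<1$, take the norm from Lemma 6 and a small $\kappa>0$. Then $\{x_1\ge1,\ \|(x_2,x_3)\|\le\kappa x_1\}$ is a trap whose interior every trajectory from $S_I$ enters, so a certificate exists. For $a=1$, the limit flag $(e_1,e_2,e_3,e_0)$ forces the unsafe flag $(e_2,e_3,e_1,e_0)$ by the plane rule, so none exists. This mirrors the dominant-pole condition of O'Cinneide (1990).

## 6 Conclusion

For rational affine systems with semialgebraic sets, a compact initial set and certificates positive on it, deciding whether a ReLU barrier certificate exists is Turing equivalent to bounded-time reachability. For cubic systems it is undecidable. We have not treated noncompact initial sets or certificates that may vanish on the initial set, and we have not bounded the size of the smallest certificate.

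## References

Abate, A.; Ahmed, D.; Edwards, A.; Giacobbe, M.; and Peruffo, A. 2021. FOSSIL: A software tool for the formal synthesis of Lyapunov functions and barrier certificates using neural networks. *HSCC*.

Almagor, S.; Kelmendi, E.; Ouaknine, J.; and Worrell, J. 2020. Invariants for continuous linear dynamical systems. arXiv:2004.11661.

Arora, R.; Basu, A.; Mianjy, P.; and Mukherjee, A. 2018. Understanding deep neural networks with rectified linear units. *ICLR*.

Blanchini, F. 1999. Set invariance in control. *Automatica* 35.

Chonev, V.; Ouaknine, J.; and Worrell, J. 2016. On the Skolem problem for continuous linear dynamical systems. *ICALP*. arXiv:1506.00695.

D'Costa, J.; Karimov, T.; Majumdar, R.; Ouaknine, J.; Salamati, M.; and Worrell, J. 2022. The pseudo-reachability problem for diagonalisable linear dynamical systems. *MFCS*. arXiv:2204.12253.

Fijalkow, N.; Lefaucheux, E.; Ohlmann, P.; Ouaknine, J.; Pouly, A.; and Worrell, J. 2019. On the Monniaux problem in abstract interpretation. arXiv:1907.08257.

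Laczkovich, M. 2003. The removal of π from some undecidable problems involving elementary functions. *Proc. Amer. Math. Soc.* 131.

Macintyre, A.; and Wilkie, A. J. 1996. On the decidability of the real exponential field. In *Kreiseliana*.

Monniaux, D. 2026. The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146.

O'Cinneide, C. A. 1990. Characterization of phase-type distributions. *Stochastic Models* 6.

Ren, D.; Xue, Y.; Wu, T.; and Xue, B. 2025. Efficient verification and falsification of ReLU neural barrier certificates. arXiv:2511.10015.

Tarski, A. 1951. *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

Zhang, H.; Wu, J.; Vorobeychik, Y.; and Clark, A. 2023. Exact verification of ReLU neural control barrier functions. *NeurIPS*. arXiv:2310.09360.

## Appendix

### A. Background of Flags

Flags are the classical lexicographic orderings of the dual space. The *sign* of a nonzero functional $\ell$ on $(u_1,\dots,u_N)$ is the sign of the first nonzero $\ell(u_i)$. A flag therefore lies in exactly one *chamber*, or open cell, of any finite arrangement of hyperplanes through $0$.

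It follows that membership respects Boolean operations, and that $K$, $\operatorname{Int}K$ and $\overline K$ contain the same flags. Every nonempty open cone contains a flag. If $y\neq0$ is in the closure of a chamber and $y'$ is in the chamber, then the chamber contains every flag $(y,y',\dots)$. Hence $y$ is interior to a closed cone exactly when that cone contains all flags with base $y$.

We topologize the flags by taking as basic open sets the sets of flags contained in a cone. These sets are also closed. The normalized base is continuous in the flag, and so is the image under a surjective linear map.

**Lemma 1.** (a) The space of flags is compact.

(b) Let $\pi$ be a surjective linear map on $V$, and $\mathcal K$ a nonempty family of open cones closed under finite intersections. If a flag $\bar q$ lies in $\pi K$ for all $K\in\mathcal K$, then some flag $q$ with $\pi q=\bar q$ lies in all $K\in\mathcal K$.

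*Proof.* (a) The functionals positive on a flag form a convex cone $P$ with $V^*\setminus\{0\}=P\sqcup(-P)$. Conversely, for any such $P$, separation gives $u_1\ne0$ with $\ell(u_1)\ge0$ on $P$. This vector is unique up to positive scaling, and it determines the sign of every $\ell$ with $\ell(u_1)\ne0$. Recursion in $V/\mathbb Ru_1$ shows that $P$ comes from a unique flag. The conditions on $P$ are closed in $\{+,-\}^{V^*\setminus\{0\}}$, so Tychonoff's theorem applies.

(b) For $K\in\mathcal K$ and open cones $Q\ni\bar q$, the open cones $K\cap\pi^{-1}Q$ are nonempty and closed under finite intersections. By (a) they have a common flag. ∎

Invariant cones are preserved by finite unions and intersections, interiors, closures, the maps $e^{tA}$ for $t\in\mathbb R$, and images and preimages under quotients by invariant subspaces. The complement of an invariant cone is invariant for $-A$.

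Consequently $\preceq$ is preserved by quotient maps and by $e^{tA}$. It is unchanged when $A$ is replaced by $A-\lambda$ for real $\lambda$, and reversed when $A$ is replaced by $-A$. It is a closed preorder, since its complement is a union of sets $K\times K^c$. We write $[p,q]=\{z:p\preceq z\preceq q\}$, and call two flags *equivalent* if they force each other.

### B. Auxiliary Lemmas and Proofs

The first lemma says that a cone cannot synchronize motions that take place at different scales.

**Lemma 2.** Let $W$ be an invariant subspace. If $r\preceq r'$ in $W$ and $z\preceq z'$ in $V/W$, then the concatenated flags satisfy $(r,z)\preceq(r',z')$.

*Proof.* Let $K$ be an invariant cone. Its defining functionals that do not vanish on $W$ give an arrangement in $W$. The others give an arrangement in $V/W$. Call a point *generic* if it lies in a chamber.

For generic $a\in W$ and $d\in V/W$, choose a lift $\tilde d\in V$. Put $\chi(a,d)=1$ if $a+\varepsilon\tilde d\in K$ for small $\varepsilon>0$, and $\chi(a,d)=0$ otherwise. This value depends only on the two chambers. On the chambers of $r$ and $z$ it records whether $(r,z)\in K$. Invariance gives
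$$\chi(a,d)\le\chi(e^{tA}a,e^{tA}d)\qquad(t\ge0)$$
whenever all four points are generic.

Fix $d$, and choose $\delta>0$ so that $e^{tA}d$ stays in its chamber for $0\le t\le\delta$. Then $\chi(a,d)\le\chi(e^{tA}a,d)$ for these $t$, whenever $a$ and $e^{tA}a$ are generic. By analyticity, the trajectory of a generic point is nongeneric only at isolated times. Chaining short steps therefore removes the restriction $t\le\delta$.

Thus the closure of $\{a:\chi(a,d)=1\}$ is an invariant cone, and $(r,z)\in K$ implies $(r',z)\in K$. Exchanging the roles of $a$ and $d$ gives $(r',z')\in K$. ∎

**Lemma 3.** Suppose that $A$ is diagonalizable over $\mathbb C$ and all its eigenvalues have the same real part. Let $Z$ be the sum of the real eigenspaces of its non-real eigenvalue pairs. Then flags that agree mod $Z$ are equivalent.

*Proof.* We may take the common real part to be $0$. Let $K$ be an invariant cone equal to the closure of its interior. There are times $t_\nu\to\infty$ with $e^{t_\nu A}\to I$, so $e^{tA}K=K$ for all real $t$.

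The flow then permutes the finitely many hyperplanes that contain an $(N-1)$-dimensional piece of $\partial K$. By continuity it fixes each one. Their defining functionals are thus real eigenvectors of $A^\top$, and so vanish on $Z$.

A chamber of these hyperplanes meets $\partial K$ in a semilinear set of codimension at least two, which cannot disconnect it. Hence $K$ is a union of closures of such chambers. Membership of a flag therefore depends only on its image mod $Z$. ∎

**Lemma 4.** An invariant cone contains $\omega(z)$ if and only if it contains $e^{tA}z$ for some $t$. Consequently $\alpha(z)\preceq z\preceq\omega(z)$, and $\alpha,\omega$ preserve $\preceq$. They also commute with quotient maps and fix stationary flags.

*Proof.* Group the list in Definition 6 by the triple $(i,\rho,j)$, where $\rho=\operatorname{Re}\mu$. For the $a$-th group put $y_a=\sum_{\operatorname{Re}\mu=\rho}A_{\rm nil}^jP_\mu u_i$. Let $W_a$ be the invariant subspace spanned by the first $a$ groups, and put $R=A-A_{\rm nil}-\sum_\mu(\operatorname{Re}\mu)P_\mu$. Then $R$ is diagonalizable with imaginary eigenvalues, and $e^{tA}u_i$ is the sum, over the groups of $u_i$, of the terms
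$$e^{\rho t}\frac{t^j}{j!}\,e^{tR}y_a .$$
The quotient $W_a/W_{a-1}$ is spanned by the vectors $e^{tR}y_a$. It satisfies the hypothesis of Lemma 3, and the eigenspace of its real eigenvalue, if present, is a line.

Let $K$ be an invariant cone. For each of its defining functionals $\ell$, let $a$ be the first index with $\ell|_{W_a}\ne0$. The analytic function $\ell(e^{tR}y_a)$ is not identically zero. Choose $t_0$ at which none of these finitely many functions vanishes, and times $t_\nu\to\infty$ with $e^{t_\nu R}\to e^{t_0R}$. For large $\nu$, the sign of $\ell$ on $e^{t_\nu A}z$ is the sign of $\ell(e^{t_0R}y_a)$.

In each nonzero $W_a/W_{a-1}$ choose a flag $r_a$ with base $e^{t_0R}y_a$. The concatenation $r=(r_1,r_2,\dots)$ has the same signs as those just computed. Membership of $e^{tA}z$ in $K$ is monotone in $t$, so it eventually agrees with membership of $r$.

The flag $r_a$ and the corresponding part of $\omega(z)$ orient the real eigenline in the same way. By Lemmas 3 and 2, $r$ is equivalent to $\omega(z)$. This proves the first assertion. The statements about $\preceq$ follow, using $-A$ for $\alpha$. The last sentence is immediate from Definition 6. ∎

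Lemmas 2–4 give two moves on adjacent factors of a stationary flag.

- **Swap.** Suppose that their subquotient is the direct sum of a plane $S$ and a factor $S'$ of at least the same rate. Then the order $(S,S')$ forces the order $(S',S)$, with the orientation of $S'$ kept if it is a line. For equal rates the two orders are equivalent by Lemma 3. For unequal rates, apply $\alpha(z)\preceq\omega(z)$ with a base that has a component in each summand.
- **Flip.** In a two-dimensional nilpotent Jordan block, $(-Av,v)\preceq(Av,v)$. These are the two limits of a flag with base $v$.

**Lemma 5.** Let $p,z,z'$ be stationary flags and $S,S'$ invariant subspaces.

(a) If $p\preceq z$ mod $S$, there is a stationary $w$ with $p\preceq w$ and $w\equiv z$ mod $S$. The same holds with $\preceq$ reversed.

(b) If $z\equiv z'$ mod $S+S'$, there is a stationary $w$ with $w\equiv z$ mod $S$ and $w\equiv z'$ mod $S'$.

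*Proof.* We apply Lemma 1(b) to $V\to V/S$, and then replace the resulting flag by its image under $\omega$.

For (a), use the family of open invariant cones containing $p$. Their images are invariant and so contain the image of $z$. The reversed statement follows by using $-A$.

For (b), first choose ordered bases of the plane factors so that $z,z'$ have exactly the same image in $V/(S+S')$. Use the preimages in $V$ of the open cones $Q\subset V/S'$ containing $z'$. The image of such a preimage in $V/S$ is the preimage of the image of $Q$ in $V/(S+S')$. It therefore contains $z$. ∎

The next construction is standard (see Blanchini 1999).

**Lemma 6.** If all eigenvalues of $A$ have real part less than $r$, there is a polyhedral norm for which $e^{-rt}\|e^{tA}y\|$ is nonincreasing in $t$. If all have real part greater than $r$, there is one for which it is nondecreasing.

*Proof.* In the first case, $G=I+\tau(A-r)$ has spectral radius below $1$ for small $\tau>0$. Put $\|y\|=\max_{k\ge0}\|G^ky\|_\infty$. Only finitely many $k$ matter, and $G$ is nonexpansive in this norm. So is
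$$e^{t(A-r)}=e^{-t/\tau}\sum_{k\ge0}\frac{(t/\tau)^k}{k!}G^k\qquad(t\ge0).$$
For the second case use $-A$. ∎

In particular, let $\pi_1,\pi_2$ be quotient maps by invariant subspaces, and suppose that every rate in the first quotient is below every rate in the second. Then, for suitable polyhedral norms,
$$\{y:\|\pi_1y\|\le\|\pi_2y\|\}\ \text{ is an invariant cone.}\tag{4}$$
We write $y_{<\rho}$, $y_{\ge\rho}$ and so on for the spectral components of $y$ with the indicated rates.

The next lemma is an intermediate value theorem for forcing.

**Lemma 7.** Let $p\preceq q$, and let $\Gamma$ be a maximal subset of $[p,q]$ whose members are pairwise comparable. Then $\Gamma$ is compact. Suppose that a cone $H$ contains $p$ but not $q$, and that every trajectory segment from $H$ to $H^c$ meets an open cone $D$. Then $D$ contains a member of $\Gamma$.

*Proof.* By maximality, $\Gamma$ is the set of flags in $[p,q]$ comparable with all members of $\Gamma$. Hence it is closed and contains $p,q$.

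We first show that $D$ contains a member of $[p,q]$. Otherwise, each flag of $D$ lies outside an invariant cone containing $p$, or inside an invariant cone omitting $q$. By compactness, there are an open invariant cone $K\ni p$ and a closed invariant cone $K'\not\ni q$ such that $(K\cap D)\setminus K'$ contains no flag. This set is open, so it is empty.

A trajectory from $K\cap H$ can therefore reach $H^c$ only by entering $K'$. Thus $(K\cap H)\cup K'$ is invariant. It contains $p$ and omits $q$, a contradiction.

Now arrange any finite subset of $\Gamma$ in order from $p$ to $q$. Some member in $H$ is followed by one outside $H$. Applying the preceding argument to this pair gives a flag of $[p,q]$ in $D$ that is comparable with the whole finite subset. Such flags form a closed set. By compactness one of them is comparable with all of $\Gamma$, and so belongs to $\Gamma$. ∎

**Lemma 8.** Let $w',w$ be stationary flags with a common drift $\beta$, and suppose that $w'\equiv w$ mod $\mathbb R\beta$. Let $s$ be a base of $w'$. Then $w'\preceq w$ in each of three cases: $\beta$ is a base of $w$; $s+\beta$ is a base of $w$; or $s+\beta=0$.

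*Proof.* Shift $A$ so that $\lambda=0$. Let $W$ be spanned by the vectors of $w$ up to and including the first vector $v$ outside $E$. Since $A^2v=0$, the factor of $v$ is a line with eigenvalue $0$. Hence $W$ is invariant and contains $\beta$.

The subspace $W/\mathbb R\beta$ is determined by $w$ mod $\mathbb R\beta$. So $w'$ gives the same $W$, and the two flags agree mod $W$. By Lemma 2 we may assume $V=W$.

Now $Ay=\theta(y)\beta$, where $\theta(\beta)=0$ and $\theta$ is positive on both flags. In $\{\theta>0\}$, forward trajectories are rays in the direction $\beta$. Let $K\ni w'$ be an invariant cone, and choose a chamber $Q\subset K\cap\{\theta>0\}$ containing $w'$. Then $Q+\mathbb R_{\ge0}\beta\subset K$.

This open convex cone is defined by finitely many inequalities $\ell>0$. Each $\ell$ is positive on $w'$ and has $\ell(\beta)\ge0$. If $\ell(\beta)=0$, then $\ell$ is positive on $w$, because the flags agree mod $\mathbb R\beta$. If $\ell(\beta)>0$, then also $\ell(s+\beta)>0$. This excludes the third case, and in the first two it makes $\ell$ positive on a base of $w$. Hence $w\in K$. ∎

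The last lemma concerns the general system (1).

**Lemma 9.** Let $O,G$ be open sets and $T>0$, with $\phi_t(x)\in O$ for $0\le t\le T$ and $\phi_T(x)\in G$. There is a finite union of polytopes $Q\subset O$, with $x\in\operatorname{Int}Q$, such that every trajectory from $Q$ stays in $Q$ until it meets $G$.

*Proof.* Use the maximum norm. Choose a compact neighborhood of the trajectory segment inside $O$. On it, let $\|f\|\le M$ and let $L$ be a Lipschitz constant. Put $c=L(2M+1)$ and $\delta=T/k$ for a large integer $k$. For $y$ near the segment, define
$$Q(y)=\{y+sf(y)+e:0\le s\le\delta,\ \|e\|\le\delta^2+c\delta s\}.$$
This is a polytope with $y$ in its interior. Let $X(y)$ be the cube obtained by fixing $s=\delta$.

For small $\delta$, a trajectory from $Q(y)$ stays within $(2M+1)\delta$ of $y$ for time $\delta$. Its velocity then differs from $f(y)$ by at most $c\delta$. It therefore stays in $Q(y)$ until it reaches $X(y)$.

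Put $X_0=\{x\}$. Given the compact set $X_i$, cover it by the interiors of finitely many $Q(y)$ with $y\in X_i$. Let $X_{i+1}$ be the union of the corresponding cubes $X(y)$.

Points of $X_i$ result from $i$ Euler steps with errors $O(\delta^2)$. By the discrete Gronwall inequality they lie within $O(\delta)$ of $\phi_{i\delta}(x)$. For large $k$, all polytopes chosen for $i<k$ thus lie in $O$, and $X_k\subset G$. Their union is the required $Q$. ∎

### C. Proof of Proposition 1

If $h$ is a certificate, then $C=\{h\ge0\}$ is a trap with $S_I\subset\operatorname{Int}C$. Flow maps are open, so $\operatorname{Int}C$ is positively invariant. It is also disjoint from $\overline{S_U}$. Both conditions follow.

Conversely, let $x\in S_I$. Choose a trap $C_x$ and $T>0$ with $\phi_T(x)\in\operatorname{Int}C_x$. Apply Lemma 9 with $O=(\overline{S_U})^c$ and $G=\operatorname{Int}C_x$. Then $Q\cup C_x$ is a trap with $x$ in its interior.

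By compactness, a finite union $C$ of such traps has $S_I$ in its interior. If $C=\mathbb R^n$, take $h=1$. Otherwise take
$$h(x)=d_\infty(x,C^c)-d_\infty(x,C),$$
where $d_\infty$ is distance in the maximum norm. This function is continuous and piecewise linear, positive exactly on $\operatorname{Int}C$, and negative exactly on $C^c$. It is a certificate. ∎

### D. Proof of Proposition 2

We prove the first assertion. The second follows by replacing $A$ with $-A$. Put $\rho=\rho(p)$. Since $S$ has no invariant line, $F\cap S=0$, and the subspace after $F$ in the chain of $q$ is $F\oplus S$.

Suppose that $p\preceq q$. Then $p\preceq q$ mod $S$. By (4), the cone
$$\{y:\|y_{<\rho}\|\le\|(y\bmod F)_{\ge\rho}\|\}$$
is invariant. It contains $p$, since on a base of $p$ the left side vanishes and the right side does not.

Suppose that $F$ has a factor of rate below $\rho$. Along the curve of $q$ in Definition 3, the left side is then at least of order $\varepsilon^{\dim F-1}$, while the right side is $O(\varepsilon^{\dim F})$. The cone would omit $q$, which is impossible.

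Conversely, suppose that both conditions hold. Let $0=F_0\subset\dots\subset F_j=F$ be the beginning of the chain of $q$. Let $q_i$ be obtained from $q$ by inserting $S$ immediately after $F_i$. Lemma 2 gives $p\preceq q_0$. A swap in $(F_i\oplus S)/F_{i-1}$ gives $q_{i-1}\preceq q_i$. Finally, $q_j=q$. ∎

### E. Proof of Proposition 3

Shift $A$ so that $\lambda=0$.

**A drift chain implies forcing.** Put
$$s_i=\beta_0+\dots+\beta_i,\qquad S_i=\operatorname{span}(\beta_0,\dots,\beta_i)\subset E.$$
By cutting the chain at its first zero partial sum, we may assume $s_i\ne0$ for $i<k$. Put $z_{k+1}=q$.

Let $\Sigma_i(z)$ be the set of stationary flags that agree with $z$ mod $S_i$ and, if $s_i\ne0$, have base $s_i$. Since $q\in\Sigma_k(z_{k+1})$, the following three claims give $p\preceq q$.

*Claim 1. The flag $p$ forces $(\beta_0,z_0)$, the only member of $\Sigma_0(z_0)$.*

If $z_0=p$ and $\beta_0$ is its base, the two flags are equal. Otherwise, Lemma 5(a) gives a stationary $w\succeq p$ that agrees with $z_0$ mod $\mathbb R\beta_0$. It has drift $\beta_0$, so $w\preceq(\beta_0,z_0)$ by Lemma 8.

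*Claim 2. For $i\le k$, each $w\in\Sigma_i(z_{i+1})$ is forced by a member of $\Sigma_i(z_i)$.*

We have $z_i\preceq w$ mod $S_i$. If $s_i=0$, apply the reversed form of Lemma 5(a). If $s_i\neq0$, apply it in $V/\mathbb Rs_i$, place $s_i$ in front of the resulting flag, and use Lemma 2.

*Claim 3. For $i<k$, each $w\in\Sigma_{i+1}(z_{i+1})$ is forced by a member of $\Sigma_i(z_{i+1})$.*

Write $\beta=\beta_{i+1}$. Lemma 5(b) gives a stationary $w''$ that agrees with $z_{i+1}$ mod $S_i$ and with $w$ mod $\mathbb R\beta$. Then $w'=(s_i,w'')$ belongs to $\Sigma_i(z_{i+1})$.

Modulo $\mathbb R\beta$, the vector $s_i$ equals $s_{i+1}$, which is zero or a base of $w$. Hence $w'\equiv w$ mod $\mathbb R\beta$. Both flags agree with $z_{i+1}$ mod $E$, so both have drift $\beta$. Lemma 8 gives $w'\preceq w$.

**Forcing implies a drift chain.** Choose $\Gamma$ as in Lemma 7, by Zorn's lemma. Let $E_\infty=\ker A^N$. For any flag $z$, let $v(z)$ be its first vector outside $E$, and let $\beta(z)$ be the unit vector along $Av(z)$. This is the normalized base of the image of $z$ under $A:V\to AV$, so it is continuous in $z$. Hence
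$$\mathcal D=\{\beta(z):z\in\Gamma\}\cap E_\infty$$
is compact. If $A=0$, put $\mathcal D=\emptyset$. Let $u_p,u_q$ be bases of $p,q$. By Lemma 4, both $\alpha$ and $\omega$ map $[p,q]$ into itself.

*Step 1. The convex hull of $\mathcal D\cup\{u_p,-u_q\}$ contains $0$.*

Otherwise, some functional $\ell$ on $E_\infty$ is strictly positive on this compact set. Extend $\ell$ by zero on the other generalized eigenspaces. Take the norms of Lemma 6 on the components $y_{<0}$ and $y_{>0}$. For each positive integer $M$, put
$$\psi_M(y)=\ell(y)-M\|y_{<0}\|+M\|y_{>0}\|.$$
Then $\psi_M(u_p)>0>\psi_M(u_q)$. There is $c>0$, independent of $M$, such that almost everywhere along trajectories
$$\frac{d}{dt}\psi_M(y)\ge\ell(Ay)+cM\big(\|y_{<0}\|+\|y_{>0}\|\big).$$
Let $D_M$ be the open cone on which the right side is negative. Every trajectory segment from $\{\psi_M>0\}$ to its complement meets $D_M$. The cones $D_M$ are nested. By Lemma 7 and compactness, some $z=(u_1,\dots,u_N)\in\Gamma$ lies in all of them.

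Let $u_i$ be the first vector of $z$ with $\ell(Au_i)\ne0$. This value is negative. Moreover, $u_1,\dots,u_i$ have no components of nonzero rate, since otherwise the norm terms would dominate for large $M$. The vector $v(z)$ is among $u_1,\dots,u_i$, so $\ell(\beta(z))\le0$. Thus $\beta(z)\notin\mathcal D$, and hence $v(z)\notin E_\infty$.

Therefore $v(z)$ has a component with a non-real eigenvalue of rate $0$. The first plane factor of $\omega(z)$ has rate $0$ and is preceded only by lines with eigenvalue $0$. The spectral decomposition splits this plane off from those lines. Swaps at equal rates then move it to the front. This gives a stationary flag equivalent to $\omega(z)$, hence in $[p,q]$, whose first factor is a plane. That contradicts the hypothesis.

*Step 2. Suppose that $\mathcal D\subset E$.*

By Carathéodory's theorem, $0$ is a positive combination of at most $N+1$ vectors from Step 1. At least one of them is not $-u_q$. Each vector taken from $\mathcal D$ has the form $\beta(z)$ with $z\in\Gamma$. It is a drift of $\omega(z)$, and the flags $\omega(z)$ are pairwise comparable members of $[p,q]$.

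List these flags in increasing order, preceded by $p$ if $u_p$ occurs. Absorb the positive coefficients into the vectors. The sum of the listed vectors is a base of $q$ if $-u_q$ occurs, and is zero otherwise. This is a drift chain.

*Step 3. Suppose that $\beta(z)\in E_\infty\setminus E$ for some $z\in\Gamma$.*

Put $v=v(z)$, and let $r\ge2$ satisfy $A^rv\ne0=A^{r+1}v$. The vectors of $z$ before $v$ span a subspace $W\subset E$. In $\omega(z)$ they are followed by the string
$$A^rv,\ A^{r-1}v,\ \dots,\ Av,\ v,$$
whose first term is deleted if it lies in $W$. In $\alpha(z)$ they are followed by the same string with alternating signs, ending in $+v$.

A flip gives one vector of the string the sign of its right neighbor. Working from right to left, flips take any sign pattern ending in $+v$ to the all-positive pattern. Reversed flips likewise take it to the alternating pattern.

Let $z_1=\omega(z)$, and obtain $z_0$ from it by changing the sign of $A^{r-1}v$. Modulo the span of $W$ and the string, we have $\alpha(z)\preceq\omega(z)$. The flips and Lemma 2 therefore give
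$$p\preceq\alpha(z)\preceq z_0\preceq z_1\preceq q.$$
The flags $z_0,z_1$ have drifts $-A^rv$ and $A^rv$, which sum to zero. They form a drift chain. ∎

### F. Proof of Theorem 1

We use induction on $N$, the case $N=0$ being trivial. Eigenvalues, spectral projections and $A_{\rm nil}$ are first-order definable from $A$. The list in Definition 6 has length bounded in terms of $N$. So stationarity, equality of stationary flags, $\alpha$ and $\omega$ are first-order definable. A quotient by $S$ is described by quantifying over a surjective matrix $\pi$ with kernel $S$ and a matrix $\bar A$ with $\pi A=\bar A\pi$.

Let $R_0$ consist of the pairs $(p,q)$ of stationary flags such that either:

- there is a drift chain from $p$ to $q$ for some real eigenvalue; or
- $p\preceq w\preceq q$ for some stationary $w$ whose first factor is a plane.

Definition 7 and Proposition 2 express these conditions through forcing in dimensions $N-1$ and $N-2$. By induction, we can compute a formula for $R_0$. By Proposition 3, $R_0$ implies forcing and contains every forcing pair with $\rho(p)=\rho(q)$.

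Let $R_1$ consist of the pairs $(\alpha(z),\omega(z))$. It too is first-order and implies forcing.

Now let $p\preceq q$ be stationary, and put $\rho=\rho(p)$. The invariant cone $\{\|y_{<\rho}\|\le\|y_{\ge\rho}\|\}$ shows that $\rho(q)\ge\rho$. If $\rho(q)>\rho$, apply Lemma 7 with
$$H=\{\|y_{>\rho}\|<\|y_{\le\rho}\|\},\qquad D=\{\tfrac12\|y_{\le\rho}\|<\|y_{>\rho}\|<2\|y_{\le\rho}\|\}.$$
We obtain $z\in[p,q]$ whose base has both components nonzero. Hence $\rho(\alpha(z))\le\rho<\rho(\omega(z))$, and
$$p\preceq\alpha(z)\preceq\omega(z)\preceq q.$$
Since forcing cannot lower the first rate, $\rho(\alpha(z))=\rho$. Thus $(p,\alpha(z))\in R_0$.

Repeat the argument from $\omega(z)$. There are at most $N$ distinct rates, so $p$ is joined to $q$ by at most $2N-1$ steps of $R_0\cup R_1$. The existence of such a sequence is the required formula. ∎

### G. Proof of Theorem 2

Suppose that $\phi_t(x)$ is interior to a trap $C$. Let $K$ be the closure of $\{s(\xi,1):s>0,\ \xi\in C\}$. This is a closed invariant cone disjoint from $S_U\times\{1\}$, so it contains no unsafe flag. For every $z$ with base $(x,1)$, it contains $e^{tA}z$ and hence $\omega(z)$. Relation (3) would put $\alpha(q)$, and then $q$, in $K$. So (3) has no solution.

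Conversely, suppose that (3) has no solution. Let $z$ have base $(x,1)$, and let $q$ be unsafe. Then $\omega(z)\not\preceq q$, since applying $\alpha$ would give (3).

The unsafe flags form a closed set, because their complement is a union of basic open sets. By compactness, a finite intersection $K_z$ of invariant cones contains $\omega(z)$ and no unsafe flag. By Lemma 4, $z\in e^{-t_zA}K_z$ for some $t_z\ge0$.

The flags with base $(x,1)$ also form a compact set, so finitely many cones $e^{-t_zA}K_z$ cover them. Let $t$ be the largest of the corresponding times. Let $K$ be the closure of the interior of the union of the corresponding $K_z$. Then $K$ is invariant and contains every flag with base $e^{tA}(x,1)$. That point is therefore interior to $K$.

Every nonzero point of $K$ is a base of a flag in $K$, and a flag with a base in $S_U\times\{1\}$ is unsafe. So $K$ is disjoint from $S_U\times\{1\}$. Its slice $\{\xi:(\xi,1)\in K\}$ is a trap with $\phi_t(x)$ in its interior. Thus $x\notin\mathcal B$.

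Finally, for $q=(u_1,\dots,u_N)$ put
$$\Delta_\varepsilon(q)=\Big\{\sum_ic_iu_i:\ c_1\ge0,\ \ 0\le c_{i+1}\le\varepsilon c_i\text{ for }i<N\Big\}.$$
This closed cone contains $q$. Every closed cone containing $q$ contains $\Delta_\varepsilon(q)$ for small $\varepsilon$. Hence $q$ is unsafe exactly when $\Delta_\varepsilon(q)$ meets $S_U\times\{1\}$ for all $\varepsilon>0$. For semialgebraic $S_U$ this is a first-order condition. Theorem 1 and quantifier elimination complete the proof. ∎

### H. Proof of Theorem 3

By Nagumo's theorem, a closed set is positively invariant exactly when the vector field lies in its Bouligand tangent cone at each of its points (Blanchini 1999; Ren et al. 2025, Theorem 1). For a closed semilinear set $C$, this says that for each $x\in C$, we have $x+sf(x)\in C$ for all sufficiently small $s>0$. Thus the tests in Section 4.2 and the search for weights in Section 4.3 are first-order.

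*Assertion 1.* The first step is correct by Theorem 2 and Proposition 1. Suppose that $S_I\cap\mathcal B=\emptyset$. Interiors of traps are positively invariant, and finite unions of traps are traps. By compactness, there are a trap $C$ and an integer $T$ with $\phi_T(S_I)\subset\operatorname{Int}C$. The test in Section 4.2 succeeds for these data and large $k$, so the search terminates.

For any $T$ that it returns, trajectories from $S_I$ stay in the interior of a trap from time $T$ onward. They then avoid $\overline{S_U}$. Proposition 1 gives the stated equivalence.

*Assertion 2.* Assertion 1 is one reduction. For the other, take a bounded-time instance with initial set $S_I$, closed target $Y$ and horizon $T$. Add a clock $\dot\tau=1$. Use the initial set $S_I\times\{0\}$ and the unsafe set $Y\times[0,T]$. Every trajectory enters the interior of the trap $\{\tau\ge T+1\}$, so $\mathcal B=\emptyset$. By Proposition 1, a certificate exists exactly when $Y$ is not reached during $[0,T]$.

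*Assertion 3.* Under Schanuel's conjecture, the theory of the real field with $\exp$, $\sin$ and $\cos$ restricted to $[0,1]$ is decidable (Macintyre and Wilkie 1996; see Almagor et al. 2020, Section 2, for this form). By the Jordan form and the addition formulas, $t\mapsto e^{tA}$ on $[0,T]$ is definable in that structure. This decides the bounded-time query. For nilpotent $A_0$, the entries of $e^{tA}$ are polynomials, and Tarski's theorem suffices.

*Assertion 4.* The valid weights for a fixed architecture form a semialgebraic set defined over $\mathbb Q$. Its nonemptiness is decidable, and if it is nonempty, an algebraic point in it can be computed. The enumeration of architectures therefore ends whenever a certificate exists. ∎

### I. Proof of Theorem 4

Consider the ring generated by the integers and the functions $x$, $\sin x^m$ and $\sin(x\sin x^m)$ for $m\ge1$. Laczkovich (2003) proved that it is undecidable whether a given function $F$ in this ring takes a positive value.

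Given $F$, put
$$g(t)=1-tF(t\sin t),\qquad\eta(t)=e^{-t}.$$
The function $t\sin t$ takes every real value at arbitrarily large times. So $g(t)<0$ for some $t>0$ if $F$ takes a positive value, and $g\ge1$ on $[0,\infty)$ otherwise.

Introduce variables for $t$, $g$, $\eta$, each sine occurring in $g$, and the matching cosines. All arguments of these sines vanish at $t=0$. Hence the variables solve a polynomial initial value problem with integer data, say of degree $d$. Adding variables for all monomials of degree at most $d$ makes this problem quadratic.

We obtain a quadratic field $f$ and an integer point $y_0$ whose trajectory exists for all $t\ge0$ and has $g(t),\eta(t)$ among its coordinates. Consider the cubic system
$$\dot y=g\cdot f(y),\qquad S_I=\{y_0\},\qquad S_U=\{\eta\le0\},$$
where $g,\eta$ now denote those coordinates. Points with $g=0$ are equilibria. Trajectories starting in $\{g>0\}$ stay there and follow forward orbits of $f$. In particular, the system is safe.

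Suppose that $F$ takes a positive value. Apply Lemma 9 to $f$ and $y_0$, with $O=\{\eta>0\}$ and $G=\{g<0\}$. Then $Q\cap\{g\ge0\}$ is a trap for the cubic system with $y_0$ in its interior. Proposition 1 gives a certificate.

Suppose instead that $F\le0$ everywhere. Then $g\ge1$ along the orbit, so the cubic trajectory traverses the whole forward orbit of $f$. For any certificate $h$, the function $\eta$ would have infimum at most $0$ on $\{h\ge0\}$. This set is a finite union of polyhedra, and a linear function bounded below on a polyhedron attains its infimum. Hence $\{h\ge0\}$ would meet $S_U$, so no certificate exists. ∎
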